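\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short multiplier proof of well-posedness for stochastic
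port-Hamiltonian systems with Lipschitz energy density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The well-posedness theorem of Lamoline and Winkin is given an elementary proof.
The theorem concerns first order port-Hamiltonian systems on an interval, with
dissipative boundary conditions, boundary control and observation, and additive
trace class noise. It is derived here from two integrations by parts and It\^o's
isometry, without diagonalization, transfer functions or feedback theory. The
energy density is only assumed to be Lipschitz continuous, and the input may be
random. When the output is understood as a mean-square limit, the two regularity
conditions on the noise can be removed. A vibrating string serves as an example.
\end{abstract}

\section*{Introduction}

A system with boundary control and observation is well-posed in the sense of
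Salamon and Weiss if its final state and the $L^2$-norm of its output are bounded
in terms of the initial state and the $L^2$-norm of the input. Such a bound is
not automatic, because the energy of a state does not control its boundary
values. For first order port-Hamiltonian systems it was obtained by Zwart,
Le~Gorrec, Maschke and Villegas \cite[Theorem~2.4]{ZLMV}; see also
\cite[Chapter~13]{JZ}. Their proof diagonalizes the equation and solves the
resulting scalar transport problems. It then restores the lower order terms by a
perturbation result and the boundary conditions by the feedback theory of
well-posed systems.

Stochastic well-posed systems were introduced by L\"u \cite{Lu} and studied
further by Lahbiri and Hadd \cite{LH}. Lamoline and Winkin
\cite[Theorem~3.5]{LW} proved that port-Hamiltonian systems with additive noise
are well-posed; see also \cite{LW2}. They quote the theorem of \cite{ZLMV} for the
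deterministic part and estimate the noise in the graph norm of the generator. A
separate theorem carries the estimate from one time horizon to all others. The
stochastic part can be shortened, since an admissible observation operator
remains admissible in the presence of noise \cite[Proposition~2.7]{Lu}. That
route still needs the deterministic theorem, where most of the work lies.

The contribution of this note is a direct proof of the whole result,
deterministic part included. Without noise, let $N$ be the maximal norm of the
state on $[0,t_f]$, and let $U$ and $Y$ be the $L^2$-norms of the input and of the
vector of all boundary port variables. For dissipative boundary conditions and a
Lipschitz energy density, one integration by parts gives each of the inequalities
\[
N^2\le \|x(0)\|^2+c_1UY,\qquad Y^2\le c_2(1+t_f)N^2 .
\]
Together they bound $N$ and $Y$, on every horizon at once. By It\^o's isometry,
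the case $U=0$ also bounds the noise term. Only the textbook facts listed in
Appendix~\ref{app} are quoted.

The tools have a long history. The second inequality comes from the classical
multiplier method for hidden boundary regularity \cite{Kom}. For port-Hamiltonian
systems, multipliers were used to prove stability by Augner and Jacob \cite{AJ}.
Mora and Morris \cite{MM} used a functional of the form \eqref{V} to obtain decay
rates. The closest work on well-posedness is that of Elghazi, Jacob and Zwart
\cite[proof of Theorem~3.4]{EJZ}. They bound the transfer function of a second
order system with the same affine weight as below, and conclude by a general
theorem on impedance passive systems. Our treatment of the noise follows the idea
of \cite[Proposition~2.7]{Lu}. What we add is the observation that the two
inequalities above suffice for every dissipative boundary condition and every
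boundary output.

Section~\ref{s1} describes the system, and Section~\ref{s2} constructs its
solutions. The well-posedness theorem is proved in Section~\ref{s3}, and
Section~\ref{s4} applies it to a vibrating string.

\section{Stochastic port-Hamiltonian system}\label{s1}

Let $\K$ be $\mathbb R$ or $\mathbb C$, and let $|\cdot|$ be the Euclidean norm.
Fix $P_1,P_0\in\K^{n\times n}$ with $P_1=P_1^*$ invertible and $P_0=-P_0^*$. The
energy density $\cH\in L^\infty([a,b];\K^{n\times n})$ is self-adjoint, with
$\mu I\le\cH\le MI$ for some $\mu,M>0$. The state space is $\X=L^2([a,b];\K^n)$,
with
\[
\langle x,z\rangle=\frac12\int_a^b z^*\cH x\,d\zeta,\qquad
\|x\|^2=\langle x,x\rangle .
\]
A prime denotes $\partial/\partial\zeta$. If $e=\cH x\in H^1([a,b];\K^n)$, the
boundary flow and effort of $x$ form the vector
\[
\tau x=\begin{bmatrix}f_\partial\\ e_\partial\end{bmatrix}
=\frac1{\sqrt2}\begin{bmatrix}P_1(e(b)-e(a))\\ e(b)+e(a)\end{bmatrix}\in\K^{2n}.
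\]
Let $W_B=\left[\begin{smallmatrix}W_{B,1}\\ W_{B,2}\end{smallmatrix}\right]
\in\K^{n\times2n}$, where $W_{B,1}$ has $m$ rows, and let $W_C\in\K^{p\times 2n}$.
On the domain $D(\cA)=\{x\in\X:\cH x\in H^1,\ W_{B,2}\tau x=0\}$ define
\[
\cA x=P_1(\cH x)'+P_0\cH x,\qquad \cB x=W_{B,1}\tau x,\qquad \cC x=W_C\tau x .
\]
Let $A$ be the restriction of $\cA$ to $D(A)=D(\cA)\cap\ker\cB$. Both domains
carry the graph norm, which is equivalent to $\|\cH x\|_{H^1}$ because $P_1$ is
invertible. They are therefore separable Hilbert spaces on which $\tau$, $\cB$
and $\cC$ are bounded.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with a complete
right-continuous filtration $\F=(\mathcal F_t)_{t\ge0}$. We write $L^2_\F$ for the
progressively measurable, square integrable processes. Let $w$ be an $\F$-Wiener
process on a separable Hilbert space $Z$, with trace class covariance $Q$. Thus
$w=\sum_i\beta_iQ^{1/2}f_i$, where $(f_i)$ is an orthonormal basis of
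eigenvectors of $Q$ and the $\beta_i$ are independent standard Brownian motions.
For $H\in\mathcal L(Z,\X)$ put
\begin{equation}\label{HS}
g_i=HQ^{1/2}f_i,\qquad \|H\|_{L_2^0}^2=\sum_i\|g_i\|^2\le\|H\|^2\Tr[Q].
\end{equation}

\begin{definition}
The stochastic port-Hamiltonian system (SPHS) with these coefficients is
\begin{equation}\label{sphs}
d\eps(t)=\cA\eps(t)\,dt+H\,dw(t),\quad \eps(0)=\eps_0,\qquad
u(t)=\cB\eps(t),\qquad y(t)=\cC\eps(t).
\end{equation}
\end{definition}

The following dissipativity condition is in force in the whole paper.

\begin{assumption}\label{ass}
$W_B$ has rank $n$ and $W_B\Sigma W_B^*\ge0$, where
$\Sigma=\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]$.
\end{assumption}

For $x\in D(\cA)$ and $e=\cH x$, integration by parts gives the power balance
\begin{equation}\label{power}
2\re\langle\cA x,x\rangle=\re\int_a^b e^*(P_1e'+P_0e)\,d\zeta
=\tfrac12\big[e^*P_1e\big]_a^b=\tfrac12(\tau x)^*\Sigma\,\tau x .
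\end{equation}

\section{Existence of classical and mild solutions}\label{s2}

The material of this section is standard \cite[Chapters~7 and~11]{JZ}. The proofs
are included so that no port-Hamiltonian theory has to be assumed.

\begin{lemma}\label{gen}
We have $z^*\Sigma z\le0$ for all $z\in\ker W_B$, and $A$ generates a contraction
$C_0$-semigroup $(T(t))_{t\ge0}$ on $\X$.
\end{lemma}

\begin{proof}
The form $v^*\Sigma v$ is nonnegative on the $n$-dimensional space
$L=\Sigma W_B^*\K^n$, and $z^*\Sigma v=0$ for $z\in\ker W_B$ and $v\in L$. Suppose
that $z\in\ker W_B$ and $z^*\Sigma z>0$. Then $z\notin L$, and the form is
nonnegative on the $(n+1)$-dimensional space $L+\K z$. This is impossible in
$\K^{2n}$, since the form is negative definite on $\{(\xi,-\xi):\xi\in\K^n\}$.
The first claim follows, and $A$ is dissipative by \eqref{power}.

Let $g\in\X$. For each value $e(a)\in\K^n$, the linear differential equation
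$\cH^{-1}e-P_1e'-P_0e=g$ has exactly one solution $e\in H^1$. The map
$e(a)\mapsto W_B\tau(\cH^{-1}e)$ is affine from $\K^n$ to $\K^n$. Its linear part
is injective, because $Ax=x$ forces $x=0$ by dissipativity. So the map takes the
value $0$, which shows that $I-A$ is onto. Since $D(A)$ contains the dense space
$\cH^{-1}C_c^\infty((a,b);\K^n)$, the Lumer--Phillips theorem (A1) applies.
\end{proof}

As $\cH x$ runs over the affine functions, $\tau x$ runs over $\K^{2n}$. Since
$W_B$ is onto, there is a linear map $B:\K^m\to D(\cA)$ with $\cB B=I$. For
$x_0\in\X$ and $u\in H^1([0,t_f];\K^m)$ set
\begin{equation}\label{det}
x(t)=T(t)\big(x_0-Bu(0)\big)+\int_0^tT(t-s)\big(\cA Bu(s)-B\dot u(s)\big)\,ds+Bu(t).
\end{equation}
A \emph{classical solution} is a function
$x\in C^1([0,t_f];\X)\cap C([0,t_f];D(\cA))$ with $\dot x=\cA x$; its input is
$\cB x$. If $x_0\in D(\cA)$, $u\in C^2$ and $u(0)=\cB x_0$, then (A2), applied to
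$x-Bu$, shows that \eqref{det} is a classical solution with initial state $x_0$
and input $u$.

As in \cite{LW}, the system \eqref{sphs} is solved through the substitution
$X=\eps-Bu$. This leads to the following definition.

\begin{definition}
For an input with paths in $H^1$, the mild solution of \eqref{sphs} is
\begin{equation}\label{mild}
\eps=x+W_A,\qquad
W_A(t)=\int_0^tT(t-s)H\,dw(s)=\sum_i\int_0^tT(t-s)g_i\,d\beta_i(s),
\end{equation}
where $x$ is given path by path by \eqref{det} with $x_0=\eps_0$.
\end{definition}

\section{Well-posedness}\label{s3}

Call $\eps_0\in L^2_{\mathcal F_0}(\Omega;\X)$ and $u\in L^2_\F([0,t_f];\K^m)$
\emph{compatible} if, almost surely, $\eps_0\in D(\cA)$,
$u\in H^1([0,t_f];\K^m)$ and $u(0)=\cB\eps_0$. This includes the differentiable
inputs, deterministic or random, of \cite[Definition~3.2]{LW}.

\begin{definition}\label{wp}
The SPHS \eqref{sphs} is well-posed if $A$ generates a $C_0$-semigroup and there
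are $t_f>0$ and $m_{t_f}\ge0$ such that, for all compatible data,
\begin{equation}\label{wpineq}
\E\|\eps(t_f)\|^2+\E\int_0^{t_f}|\cC\eps(t)|^2dt\le
m_{t_f}\Big(\E\|\eps_0\|^2+\E\int_0^{t_f}|u(t)|^2dt+\Tr[Q]\Big).
\end{equation}
\end{definition}

The constants $c,c_0,c_1,c_2$ below depend only on $a,b,P_0,P_1,\cH,W_B$ and $W_C$.

\subsection{Deterministic estimate}

\begin{proposition}\label{key}
Let $\cH$ be Lipschitz continuous. For every $t_f>0$, every classical solution $x$
on $[0,t_f]$ with input $u$ satisfies
\begin{equation}\label{keyineq}
\max_{[0,t_f]}\|x\|^2+\int_0^{t_f}|\tau x|^2dt\le
c_0(1+t_f)\|x(0)\|^2+c_0(1+t_f)^2\int_0^{t_f}|u|^2dt .
\end{equation}
\end{proposition}

\begin{proof}
Put $N=\max_{[0,t_f]}\|x\|$, $Y=\|\tau x\|_{L^2(0,t_f)}$ and $U=\|u\|_{L^2(0,t_f)}$.

\emph{Step 1: the energy.} Let $z=\tau x(t)$ and $v=\tau Bu(t)$. Then
$z-v\in\ker W_B$, so Lemma~\ref{gen} gives
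\[
z^*\Sigma z\le z^*\Sigma z-(z-v)^*\Sigma(z-v)\le|v|\,(2|z|+|v|).
\]
Since $v$ is a linear function of $u(t)=W_{B,1}z$, the balance \eqref{power}
yields $\frac{d}{dt}\|x\|^2\le c_1|u|\,|\tau x|$. Hence
\begin{equation}\label{one}
N^2\le\|x(0)\|^2+c_1UY .
\end{equation}

\emph{Step 2: the boundary values.} Let $\varphi$ be the affine function with
$\varphi(a)=-1$ and $\varphi(b)=1$, and let
\begin{equation}\label{V}
V(t)=\int_a^b\varphi\,x(t)^*P_1^{-1}x(t)\,d\zeta .
\end{equation}
This is a bounded Hermitian form in $x(t)$, so $V$ is $C^1$ and
\[
\dot V=2\re\int_a^b\varphi\,x^*\big((\cH x)'+P_1^{-1}P_0\cH x\big)\,d\zeta .
\]
As $\cH$ and $\cH^{-1}$ are Lipschitz, $x(t)\in H^1$ and
$2\re\, x^*(\cH x)'=(x^*\cH x)'+x^*\cH'x$. Integrating by parts, we get
\[
(x^*\cH x)(a)+(x^*\cH x)(b)=\dot V+\re\int_a^b
x^*\big(\varphi'\cH-\varphi\cH'-2\varphi P_1^{-1}P_0\cH\big)x\,d\zeta .
\]
The left side is at least a positive constant times $|\tau x|^2$, because
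$|\cH x|^2\le Mx^*\cH x$. Both $V$ and the last integral are bounded in modulus by
a constant times $N^2$. Integration over $[0,t_f]$ therefore gives
\begin{equation}\label{two}
Y^2\le c_2(1+t_f)N^2 .
\end{equation}

By \eqref{two}, $c_1UY\le\frac12N^2+\frac12c_1^2c_2(1+t_f)U^2$. So \eqref{one}
gives $N^2\le2\|x(0)\|^2+c_1^2c_2(1+t_f)U^2$, and one more use of \eqref{two}
proves \eqref{keyineq}.
\end{proof}

\subsection{Stochastic input and noise}

The next lemma is needed only for inputs whose paths are not $C^2$.

\begin{lemma}\label{H1}
Let $\cH$ be Lipschitz continuous, $x_0\in D(\cA)$, $u\in H^1([0,t_f];\K^m)$ and
$u(0)=\cB x_0$. Then \eqref{det} is a classical solution with input $u$.
\end{lemma}

\begin{proof}
Choose $z_k\in D(A)$ with $z_k\to\cA x_0$ in $\X$, and
$v_k\in C_c^\infty((0,t_f);\K^m)$ with $v_k\to\dot u$ in $L^2$. By
\eqref{keyineq}, the classical solutions $\xi_k$ with initial states $z_k$ and
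inputs $v_k$ converge in $C([0,t_f];\X)$ to some $\xi$. The functions
$x_k(t)=x_0+\int_0^t\xi_k\,ds$ satisfy
\[
\cA x_k(t)=\xi_k(t)+\cA x_0-z_k,\qquad \cB x_k(t)=u(0)+\int_0^tv_k\,ds .
\]
Hence they converge in $C([0,t_f];D(\cA))$, and the limit
$\tilde x(t)=x_0+\int_0^t\xi\,ds$ is a classical solution with input $u$.

To identify $\tilde x$, take $u_k\in C^2$ with $u_k(0)=u(0)$ and $u_k\to u$ in
$H^1$. The solutions \eqref{det} with data $(x_0,u_k)$ tend to the function
\eqref{det} with data $(x_0,u)$. By \eqref{keyineq} they also tend to $\tilde x$.
\end{proof}

\begin{theorem}[Well-posedness of SPHSs]\label{main}
Let the SPHS \eqref{sphs} satisfy Assumption~\ref{ass}, and suppose that
\begin{enumerate}
\item $\cH$ is Lipschitz continuous;
\item $HQ^{1/2}Z\subset D(A)$;
\item $\int_0^t\|AT(s)H\|^2_{L_2^0}\,ds=\sum_i\int_0^t\|AT(s)g_i\|^2ds<\infty$
for all $t\ge0$.
\end{enumerate}
Let $t_f>0$ and let the data be compatible. Then, for each $t\in[0,t_f]$, almost
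surely $\eps(t)\in D(\cA)$ and $\cB\eps(t)=u(t)$. The output $y=\cC\eps$ satisfies
\begin{equation}\label{mainineq}
\sup_{t\le t_f}\E\|\eps(t)\|^2+\E\int_0^{t_f}|y|^2dt\le
c(1+t_f)^2\Big(\E\|\eps_0\|^2+\E\int_0^{t_f}|u|^2dt+\|H\|_{L_2^0}^2\Big).
\end{equation}
In particular the SPHS is well-posed, and \eqref{wpineq} holds for every $t_f>0$
with $m_{t_f}=c(1+t_f)^2\max\{1,\|H\|^2\}$.
\end{theorem}

\begin{proof}
The operator $A$ is a generator by Lemma~\ref{gen}. Write $\eps=x+W_A$ as in
\eqref{mild}. By Lemma~\ref{H1}, almost every path of $x$ is a classical solution
with input $u$, so it satisfies \eqref{keyineq}. We may take expectations there:
$\tau x$ inherits measurability from $x$, since the boundary values of $\cH x$ are
limits of its averages near $a$ and $b$.

Conditions 2 and 3 say that the Wiener integral $W_A(t)$ exists in the Hilbert
space $D(A)$; see (A3). So $\eps(t)\in D(\cA)$ and $\cB\eps(t)=u(t)$, and $\tau$
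commutes with the integral. Each $T(\cdot)g_i$ is a classical solution with zero
input. It\^o's isometry and \eqref{keyineq} therefore give, for $t\le t_f$,
\begin{align*}
\E\|W_A(t)\|^2&=\sum_i\int_0^t\|T(s)g_i\|^2ds\le t_f\|H\|^2_{L_2^0},\\
\E|\tau W_A(t)|^2&=\sum_i\int_0^t|\tau T(s)g_i|^2ds\le c_0(1+t_f)\|H\|^2_{L_2^0}.
\end{align*}
Integrate the second line over $[0,t_f]$ and add the bounds for $x$ and $W_A$.
Since $y=W_C(\tau x+\tau W_A)$, this gives \eqref{mainineq}. The last assertion
follows from \eqref{HS}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorem~\ref{main} contains \cite[Theorem~3.5]{LW}. That theorem assumes
Assumption~\ref{ass}, conditions 2 and 3, further rank conditions involving $W_C$,
and a diagonalization $P_1\cH=S^{-1}\Delta S$ with $S$ and $\Delta$ of class $C^1$
on $[a,b]$. In that case $\cH=P_1^{-1}S^{-1}\Delta S$ is $C^1$, so condition 1
holds.
\item The order $t_f^2$ in \eqref{mainineq} cannot be lowered in general. Take
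$n=1$, $[a,b]=[0,1]$, $P_1=\cH=1$, $P_0=0$ and $H=0$, with input
$\eps(1,t)-\eps(0,t)$ and output $\eps(0,t)$. The solution $\eps=t+\zeta$ has
$\int_0^{t_f}|u|^2dt=t_f$ and $\int_0^{t_f}|y|^2dt=t_f^3/3$.
\end{enumerate}
\end{remark}

Conditions 2 and 3 served only to define $\cC\eps(t)$ at each time, and they do
not enter the constant $c$. They can thus be removed by approximation, together
with compatibility. This is not needed for Theorem~\ref{main}.

\begin{corollary}\label{rough}
Let Assumption~\ref{ass} hold and let $\cH$ be Lipschitz continuous. The linear
map $(\eps_0,u,H)\mapsto(\eps,y)$ of Theorem~\ref{main} has a unique linear
extension satisfying \eqref{mainineq} to all
$\eps_0\in L^2_{\mathcal F_0}(\Omega;\X)$, $u\in L^2_\F([0,t_f];\K^m)$ and
$H\in\mathcal L(Z,\X)$. For each $t$, almost surely,
$\Theta(t)=\int_0^t\eps\,ds$ lies in $D(\cA)$ and
\begin{equation}\label{integrated}
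\eps(t)=\eps_0+\cA\Theta(t)+Hw(t),\qquad
\cB\Theta(t)=\int_0^tu\,ds,\qquad \cC\Theta(t)=\int_0^ty\,ds .
\end{equation}
\end{corollary}

\begin{proof}
Let $J_k=k(kI-A)^{-1}$ and $u_k(t)=k\int_0^t\exp(-k(t-s))\,u(s)\,ds$. The data
$(J_k\eps_0,u_k)$ are compatible. The operator $J_kH$ satisfies conditions 2 and
3, because it is bounded from $Z$ to $D(A)$ and $\Tr[Q]<\infty$. By (A1) and
dominated convergence, $(J_k\eps_0,u_k,J_kH)$ tends to $(\eps_0,u,H)$ in the
seminorm on the right of \eqref{mainineq}. So the extension exists and is unique.

The approximations satisfy \eqref{integrated}. For the part $x$ this follows by
integrating $\dot x=\cA x$. For the part $W_A$ it follows from the Fubini formula
in (A3) and the identity $A\int_0^rT(s)g\,ds=T(r)g-g$. The first equation of
\eqref{integrated} then shows that the approximations of $\Theta(t)$ converge in
$L^2(\Omega;D(\cA))$. Hence all three equations pass to the limit.
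\end{proof}

\section{Illustration: a vibrating string with random forcing}\label{s4}

We return to the example of \cite[Section~4]{LW}. Let the mass density $\rho$ and
Young's modulus $\kappa$ be positive Lipschitz functions on $[a,b]$, and consider
\[
\rho z_{tt}=(\kappa z_\zeta)_\zeta+\dot w,\qquad
(\kappa z_\zeta)(a,t)=u(t),\qquad (\kappa z_\zeta+z_t)(b,t)=0,\qquad y(t)=z_t(a,t).
\]
Here $\K=\mathbb R$ and $Z=L^2(a,b)$. In the variables $\eps=(\rho z_t,z_\zeta)$
this is \eqref{sphs} with $Hf=(f,0)$, $P_0=0$, $\cH=\diag(1/\rho,\kappa)$ and
\[
P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
W_B=\frac1{\sqrt2}\begin{bmatrix}-1&0&0&1\\1&1&1&1\end{bmatrix},\qquad
W_C=\frac1{\sqrt2}\begin{bmatrix}0&-1&1&0\end{bmatrix}.
\]
The matrix $W_B$ has rank $2$ and $W_B\Sigma W_B^*=\diag(0,2)$. Thus
\eqref{mainineq} holds for every trace class covariance $Q$, with the output
defined as in Corollary~\ref{rough}. No eigenvalues or Riesz basis have to be
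computed. The functional \eqref{V} becomes
$2\int_a^b\varphi\rho z_tz_\zeta\,d\zeta$, the usual multiplier functional of the
wave equation.

\section{Conclusion and perspectives}

For dissipative boundary conditions and a Lipschitz energy density, the
well-posedness of an SPHS reduces to the inequalities \eqref{one} and \eqref{two}
and It\^o's isometry. This proves the theorem of Lamoline and Winkin in full, with
a constant that grows quadratically in the horizon and does not depend on $Q$.

Inequality \eqref{one} uses Assumption~\ref{ass}, which is also a hypothesis in
\cite{LW}. The deterministic theorem of \cite{ZLMV} goes further in two respects:
it covers non-dissipative boundary conditions that generate a semigroup, and it
gives regularity of the transfer function. Neither is claimed here, and it would
be of interest to reach them by equally direct estimates.

\appendix
\section{Semigroups and stochastic integration}\label{app}

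The following facts are used without proof.

\begin{itemize}
\item[(A1)] \cite[Chapter~1]{Pazy} Let $A$ be a densely defined operator on a
Hilbert space, with $\re\langle Ax,x\rangle\le0$ on $D(A)$ and $I-A$ onto. Then
$A$ generates a contraction $C_0$-semigroup. The operators $k(kI-A)^{-1}$, $k>0$,
are contractions and tend strongly to $I$ as $k\to\infty$.

\item[(A2)] \cite[Theorem~3.1.3]{CZ} Let $A$ generate a $C_0$-semigroup $T$ on
$\X$, and let $X_0\in D(A)$ and $f\in C^1([0,t_f];\X)$. Then
$X(t)=T(t)X_0+\int_0^tT(t-s)f(s)\,ds$ belongs to
$C^1([0,t_f];\X)\cap C([0,t_f];D(A))$, and $\dot X=AX+f$.

\item[(A3)] \cite[Chapters~4 and~5]{DZ} Let $\mathcal Y$ be a separable Hilbert
space, and let $h_i\in L^2([0,t_f];\mathcal Y)$ satisfy
$\sum_i\int_0^{t_f}\|h_i\|_{\mathcal Y}^2\,ds<\infty$. Then the series
$G(t)=\sum_i\int_0^th_i(t-s)\,d\beta_i(s)$ converges in $L^2(\Omega;\mathcal Y)$,
and bounded linear operators can be taken inside it. The process $G$ is
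mean-square continuous and has a predictable version, which we always use. It
satisfies It\^o's isometry and the Fubini formula:
\[
\E\|G(t)\|_{\mathcal Y}^2=\sum_i\int_0^t\|h_i\|_{\mathcal Y}^2\,ds,\qquad
\int_0^tG\,ds=\sum_i\int_0^t\Big(\int_0^{t-s}h_i(r)\,dr\Big)d\beta_i(s).
\]
\end{itemize}

\end{document}
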